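\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ht}{\mathrm{Ht}}
\newcommand{\Stp}{\mathrm{Stp}}
\newcommand{\Cond}{\mathrm{Cond}}

\title{On the steepness and conditioning of convex penalties\\ that approximate early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian and Qian showed that an optimization path satisfying a geometric condition lies within any $\eps>0$ of the solution path of some convex penalty, which may depend on the data. We study how steep this penalty has to be, normalizing it to be $1$-strongly convex. Consider least squares with a minimum-norm solution of norm one, and gradient flow or gradient descent from the origin, with steps at most the inverse smoothness constant. We construct a penalty of height $O(\eps^{-2})$, steepness $O(\eps^{-3})$ and condition number $O(\eps^{-4})$, uniformly in the dimension and the design, and we prove that all three exponents are optimal. For general smooth convex losses no polynomial bound exists. There are planar gradient flow arcs in the unit disc that satisfy the geometric condition and require steepness $e^{\Omega(1/\eps)}$.
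\end{abstract}

\section{Introduction}

There are two standard ways to keep the minimization of a loss $f$ from overfitting. One is to solve the penalized problem
\begin{equation}\label{pen}
\underset{x}{\arg\min}\ \big(f(x)+\lambda\psi(x)\big),
\end{equation}
with a convex penalty $\psi$ and a tuning parameter $\lambda>0$. The other is to run an iterative algorithm on $f$ itself and stop it early. Each produces a path of estimators, and much work has gone into comparing the two paths.

The usual comparison is with the ridge penalty. Suggala, Prasad and Ravikumar \cite{SPR} bounded the distance between the gradient path and the ridge path for strongly convex losses. Wu, Bartlett, Telgarsky and Yu \cite{WBTY} proved that, for every smooth convex loss, the relative distance is at most $1/\sqrt2$. Statistical comparisons are given in \cite{AKT,PZTT}. Since the penalty is fixed in these works, the distance cannot be made as small as one likes. Dauber, Feder, Koren and Livni \cite{DFKL} showed that other problem-independent regularizers also fail to describe gradient descent on convex losses.

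Exact descriptions are available outside the form \eqref{pen}. For least squares, Ali, Kolter and Tibshirani \cite{AKT} and Sonthalia, Lok and Rebrova \cite{SLR} wrote each iterate as a generalized ridge estimator, with a different quadratic penalty for each stopping time. Whittle et al.\ \cite{WVZAO} related early stopping to a penalty on the length of the training trajectory.

Qian and Qian \cite{QQ} kept a single convex penalty for the whole path, and allowed it to depend on the loss and the path. Their Theorem 5.1 states that a continuous path satisfying a geometric condition can be approximated within any $\eps>0$ by solutions of \eqref{pen}. They propose to study an algorithm through the resulting penalty. Their construction extends $\psi$ from one level set to the next and shows that its \emph{steepness}, that is, its Lipschitz constant, stays finite. It gives no bound in terms of $\eps$.

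Such a bound matters, because estimates for penalized methods depend on the size of $\psi$ and of its derivatives relative to its modulus of strong convexity. We therefore ask how well behaved the penalty can be at accuracy $\eps$. Normalize $\psi$ to be $1$-strongly convex. With the conventions of Section 2, our results are as follows.

i) For small $\eps$ there is a least squares problem with a unit solution, in dimension $O(\log(1/\eps))$, on which every penalty that approximates the gradient path within $\eps$ has height at least $\eps^{-2+o(1)}$, steepness at least $\eps^{-3+o(1)}$ and condition number at least $\eps^{-4+o(1)}$.

ii) For every least squares problem with a unit solution, one penalty approximates the entire gradient path within $\eps$ and has height $O(\eps^{-2})$, steepness $O(\eps^{-3})$ and condition number $O(\eps^{-4})$. The constants are absolute.

iii) For general convex losses, consider gradient flow arcs in the unit ball whose directions differ pairwise by at most $\pi/3$. These arcs satisfy the condition of \cite{QQ}. The worst-case steepness and condition number are $e^{\Theta(1/\eps)}$, and the lower bound holds in the plane.

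In i) and ii) the gradient path is gradient flow, or gradient descent with steps at most the inverse smoothness constant, started at the origin. Together they show that penalties of condition number $\kappa$ approximate early stopping for least squares with worst-case error $\kappa^{-1/4+o(1)}$. To our knowledge, neither a dimension-free rate nor a lower bound was known for this problem.

Several of our tools are borrowed. Building a convex function from prescribed supporting directions and unknown multipliers goes back to Afriat \cite{Af}. The growth forced on a convex function by its level sets is classical in utility theory; see Kannai \cite{Ka}. Widely separated eigenvalues were used by Gupta, Balakrishnan and Ramdas \cite{GBR} to produce long gradient paths. Lemma \ref{interp} is an approximate form of the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}; see also \cite[Theorem B.1]{BTB}.

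Section 2 fixes the notation. Sections 3, 4 and 5 prove i), ii) and iii), and Section 6 concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}

Norms are Euclidean and logarithms are natural. The letters $c,C,C_1,\dots$ denote positive absolute constants. A \emph{penalty} is a finite-valued function $\psi$ such that $\psi-\frac12\|\cdot\|^2$ is convex. Multiplying $\psi$ by a positive number does not change the set of solutions of \eqref{pen}, so the choice of modulus one is only a normalization.

\begin{definition}
A penalty $\psi$ \textbf{$\eps$-tracks} a set $S$ if, for each $x\in S$, there is a $\lambda>0$ such that the minimizer $u$ of $f+\lambda\psi$ satisfies $\|u-x\|\le\eps$.
\end{definition}

This is the notion of approximation in \cite[Theorem 5.1]{QQ}. All our losses are convex and differentiable, so $u$ minimizes $f+\lambda\psi$ exactly when
\begin{equation}\label{opt}
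-\nabla f(u)/\lambda\in\partial\psi(u).
\end{equation}
We use two standard inequalities \cite{BC}. If $p\in\partial\psi(u)$ and $p'\in\partial\psi(u')$, then
\begin{equation}\label{mono}
\ip{p'-p}{u'-u}\ge\|u'-u\|^2 .
\end{equation}
If $\nabla\psi$ exists and is $L$-Lipschitz, then also
\begin{equation}\label{coco}
\ip{p'-p}{u'-u}\ge\|p'-p\|^2/L .
\end{equation}

Up to an additive constant, a least squares loss has the form
\begin{equation}\label{ls}
f(x)=\tfrac12\|x-b\|_A^2,\qquad \|x\|_A^2:=\ip{Ax}{x},
\end{equation}
where $A$ is positive semidefinite and $b$, the minimum-norm solution, lies in the range of $A$. We rescale so that $\|A\|=1$ and $\|b\|=1$; thus $\eps$ is an error relative to $\|b\|$. We choose an orthonormal basis $e_0,\dots,e_n$ in which
$$A=\mathrm{diag}(\alpha_0,\dots,\alpha_n),\qquad 1=\alpha_0\ge\dots\ge\alpha_n\ge0,\qquad b_i\ge0 .$$

\begin{definition}
The \textbf{steepness} $\Stp(\psi)$ is the Lipschitz constant of $\psi$ on the ball $\{\|x\|\le2\}$. The \textbf{condition number} $\Cond(\psi)$ is the global Lipschitz constant of $\nabla\psi$, and is infinite if there is none. For the loss \eqref{ls}, the \textbf{height} is $\Ht(\psi)=\psi(b)-\min\psi$.
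\end{definition}

For the ridge penalty $\frac12\|x\|^2$ all three quantities are of order one.

\begin{definition}
A \textbf{gradient path} of \eqref{ls} is a map $\rho$ on $[0,\infty)$ with $\rho(0)=0$, of one of the following two kinds.

(i) Gradient flow: $\rho'=A(b-\rho)$.

(ii) Gradient descent: $\rho(t)=\rho(t_j)+(t-t_j)A(b-\rho(t_j))$ on $[t_j,t_{j+1}]$, where $t_0=0$, $0<t_{j+1}-t_j\le1$ and $t_j\to\infty$.

The \textbf{iterates} are the points $\rho(t_j)$ in case (ii), and all points $\rho(t)$ in case (i).
\end{definition}

We write $r(t)=b-\rho(t)$ and $g(t)=Ar(t)=-\nabla f(\rho(t))$, and we let $v(t)$ be the right derivative of $\rho$. In both cases the coordinates $r_i,g_i,v_i$ are nonnegative and nonincreasing, and
\begin{equation}\label{basic}
b_i(1-\alpha_it)\le r_i(t)\le b_ie^{-\alpha_it},\qquad g_i(t)\le v_i(t)\le b_i\min(1,1/t).
\end{equation}
Indeed, for gradient descent $r_i(t)$ is $b_i$ times a product of factors $1-\alpha_i\eta\in[0,1]$, where the numbers $\eta$ sum to $t$, and $v=g(t_j)$ on $[t_j,t_{j+1})$. The last bound uses $tv_i(t)\le\rho_i(t)\le b_i$.

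\section{The Lower Bound for Least Squares}

We choose a spectrum for which the gradient path is close to a staircase, moving along $e_0$, then along $e_1$, and so on. Each corner forces the slope of the penalty to grow by almost the ratio of two consecutive eigenvalues. A displacement of size $\eps$ can hide a corner, and we shall see that it can do so only when the penalty is already very steep.

\begin{definition}\label{stair}
Let $\ell=\log(1/\eps)$, $n=\lceil5\ell/\log\ell\rceil$ and $\beta=(n+1)^{-1/2}$. The \textbf{staircase problem} is \eqref{ls} with $b=(\beta,\dots,\beta)$ and
$$\alpha_0=1,\qquad \alpha_{k+1}=\alpha_k/\gamma_k,\qquad \gamma_k=\max\{(\alpha_k/\eps^2)^{1/4},\ \ell^4\}.$$
\end{definition}

Throughout this section $\eps$ is so small that
\begin{equation}\label{small}
\ell\ge8,\qquad \ell^4\le\eps^{-1/2},\qquad \beta^2\ge18/\ell^2,\qquad \eps\le\beta^2/10,\qquad n>4\log\ell .
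\end{equation}
In particular $\eps\le\gamma_k^{-2}$ for all $k$.

Given a gradient path, put $\tau_0=0$. For $1\le k\le n$ choose $\tau_k\in[\ell/\alpha_{k-1},2\ell/\alpha_{k-1}]$ such that $\rho(\tau_k)$ is an iterate. This is possible because the interval has length at least one. Write $z^k=\rho(\tau_k)$ and $d^k=z^{k+1}-z^k$.

\begin{lemma}\label{corner}
For $0\le k\le n$ we have $\|g(\tau_k)\|\le\alpha_k$ and $r_k(\tau_k)\ge0.9\beta$. For $0\le k<n$ we have
$$\|d^k\|\ge0.8\beta,\quad \|Ad^k\|\le\alpha_k,\quad \ip{g(\tau_k)}{d^k}\ge\frac{\alpha_k\beta^2}{2},\quad \ip{g(\tau_{k+1})}{d^k}\le\frac{2\ell\alpha_k}{\gamma_k^2}.$$
\end{lemma}

\begin{theorem}\label{lower}
Let $\eps$ satisfy \eqref{small}, and put $\omega=\ell^{-19-12\log\ell}=\eps^{o(1)}$. If a penalty $\psi$ $\eps$-tracks the iterates of a gradient path of the staircase problem, then
$$\Ht(\psi)\ge\omega\eps^{-2},\qquad \Stp(\psi)\ge\omega\eps^{-3},\qquad \Cond(\psi)\ge\omega\eps^{-4}.$$
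\end{theorem}

\begin{proof}
Let $u^k$ minimize $f+\lambda_k\psi$, with $\|u^k-z^k\|\le\eps$. Put
$$p^k=A(b-u^k)/\lambda_k\in\partial\psi(u^k),\qquad w_k=\alpha_k/\lambda_k .$$
We show in three steps that $w_k$ grows rapidly.

\textbf{Step 1. One corner.} We have $\lambda_kp^k=g(\tau_k)-A(u^k-z^k)$. Lemma \ref{corner} and the inequality $\eps\le\gamma_k^{-2}$ give
$$\ip{p^k}{d^k}\ge w_k\Big(\frac{\beta^2}{2}-\eps\Big),\qquad
\ip{p^{k+1}}{d^k}\le\frac{\alpha_k}{\lambda_{k+1}}\Big(\frac{2\ell}{\gamma_k^2}+\eps\Big)\le\frac{3\ell}{\gamma_k}w_{k+1}.$$
Since $u^{k+1}-u^k$ is within $2\eps$ of $d^k$, it follows that
\begin{equation}\label{key}
\frac{3\ell}{\gamma_k}w_{k+1}-\frac{\beta^2}{3}w_k\ \ge\ \ip{p^{k+1}-p^k}{u^{k+1}-u^k}-2\eps\|p^{k+1}-p^k\| .
\end{equation}

\textbf{Step 2. The large eigenvalues.} Let $k_*$ be the first index with $\alpha_{k_*}<\eps^2\ell^{16}$. For $k<k_*$ we have $\gamma_k^4=\alpha_k/\eps^2$. Hence $\log(\alpha_k/\eps^2)=2\ell(3/4)^k$ for $k\le k_*$, and so $1\le k_*\le4\log\ell<n$.

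Let $k<k_*$. Then $\eps(\alpha_k+\eps)\le2\alpha_k/\gamma_k^2$. Also $\|p^j\|\le(\alpha_k+\eps)/\lambda_j$ for $j=k,k+1$. Therefore
$$2\eps\|p^{k+1}-p^k\|\le\frac{4w_k}{\gamma_k^2}+\frac{4w_{k+1}}{\gamma_k}.$$
By \eqref{mono}, the inner product in \eqref{key} is at least $(0.8\beta-2\eps)^2\ge\beta^2/4$. As $4/\gamma_k^2\le\beta^2/12$ and $3\ell+4\le4\ell$, we obtain
\begin{equation}\label{grow}
w_{k+1}\ge\frac{\gamma_k\beta^2}{16\ell}(1+w_k)\ge\frac{\gamma_k}{\ell^3}(1+w_k)\qquad(k<k_*).
\end{equation}
The product of $\gamma_k$ over $k<k_*$ is $1/\alpha_{k_*}$. Thus $W:=w_{k_*}\ge\eps^{-2}\ell^{-16-12\log\ell}$, and
\begin{equation}\label{W}
\beta^2W/24\ge\omega\eps^{-2}.
\end{equation}
For every $k$, the $k$th coordinate of $b-u^k$ is at least $0.9\beta-\eps\ge\beta/2$. Hence
$$\Ht(\psi)\ge\ip{p^{k_*}}{b-u^{k_*}}=\|b-u^{k_*}\|_A^2/\lambda_{k_*}\ge\beta^2W/4,$$
which proves the first assertion.

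\textbf{Step 3. The small eigenvalues.} Put
$$Z=\min\{4\eps\,\Stp(\psi),\ \eps^2\,\Cond(\psi)\}.$$
The right side of \eqref{key} is at least $-Z$ for every $k<n$. It is at least $-4\eps\,\Stp(\psi)$ by \eqref{mono} and the bound $\|p^j\|\le\Stp(\psi)$. It is at least $-\eps^2\,\Cond(\psi)$ by \eqref{coco} and the inequality $s^2/L-2\eps s\ge-L\eps^2$.

If $Z\ge\beta^2W/6$, then \eqref{W} gives both remaining assertions. Suppose that $Z<\beta^2W/6$. Whenever $w_k\ge W$, inequality \eqref{key} gives
$$w_{k+1}\ge\frac{\gamma_k\beta^2}{18\ell}w_k\ge\ell w_k .$$
By induction this holds for $k_*\le k<n$. By \eqref{grow}, we also have $w_{k+1}\ge\ell(1+w_k)$ for $k<k_*$. Hence $w_n\ge\ell^n\ge\eps^{-5}$.

The last coordinate of $p^n$ is at least $\beta w_n/2$, and that of $p^{n-1}$ is at most $2\beta w_{n-1}\le\beta w_n/4$. Since $\|u^n-u^{n-1}\|\le2$, both $\Stp(\psi)$ and $\Cond(\psi)$ are at least $\beta w_n/8\ge\eps^{-4}$.
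\end{proof}

\begin{remark}
Strong convexity was used only to obtain the summand $1$ in \eqref{grow}. If $\psi$ is merely convex, the same proof gives the three bounds multiplied by $w_0$. Here $w_0\ge\|p^0\|/2$, and $p^0$ is the subgradient at the point that tracks the initialization. So the same growth, measured against the initial slope, is forced on every convex penalty.
\end{remark}

\section{The Existence of Polynomially Conditioned Penalties}

A least squares path can have arbitrarily many corners, so Step 2 above might suggest that no bound independent of the dimension exists. We avoid paying for the late corners by displacing the path by $O(\eps)$ in the top eigendirection $e_0$, and letting the displacement shrink as $\lambda$ decreases. At the late corners the resulting motion along $e_0$ supplies all the convexity that is needed.

The first lemma produces a penalty from approximate first-order data.

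\begin{lemma}\label{interp}
Let $L\ge2$ and $\delta\ge0$. Let $\mathcal D$ be a nonempty bounded set of triples $(u,p,h)$, with $u,p$ vectors and $h$ real. Suppose that any two triples in $\mathcal D$ satisfy
$$h'-h-\ip{p}{u'-u}\ \ge\ \|u'-u\|^2+\|p'-p\|^2/L-\delta .$$
Then there is a penalty $\psi$ with $\Cond(\psi)\le L+1$ and $\Stp(\psi)\le2+\sup_{\mathcal D}\|p-u\|$ such that, for every $(u,p,h)\in\mathcal D$ and every $x$,
$$\psi(x)\ge h+\ip{p}{x-u}+\tfrac12\|x-u\|^2,\qquad \psi(u)\le h+\delta .$$
\end{lemma}

The second lemma matches stopping times with tuning parameters. The new parameter $\sigma$ will be proportional to $1/\lambda$. Given $\sigma$ and $\sigma'$, in either order, we write $\Delta y=y(\sigma')-y(\sigma)$, and likewise for other functions. Integrals are oriented Riemann--Stieltjes integrals.

\begin{lemma}\label{repar}
Let $\rho$ be a gradient path and $0<\eps\le1$. There is a continuous, coordinatewise nondecreasing map $y$ from $[0,4]$ onto $\rho([0,\infty))\cup\{b\}$ with the following properties. Put
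$$q(\sigma)=\eps^{-4}\sigma A(b-y(\sigma)),\qquad R=\eps^2+\eps^{-2}(\sigma'-\sigma)^2 .$$
Then, for all $\sigma,\sigma'\in[0,4]$:

(i) $\|q(\sigma)\|^2\le4\eps^{-4}\sigma$ and $\int_0^4\ip{q}{dy}\le8\eps^{-2}$;

(ii) $\eps^4\|\Delta q\|^2\le CR$;

(iii) $I:=\int_\sigma^{\sigma'}\ip{q(\xi)-q(\sigma)}{dy(\xi)}\ge\frac1{12}\|\Delta y\|^2-CR$.
\end{lemma}

\begin{theorem}\label{upper}
For every loss \eqref{ls} with $\|A\|=\|b\|=1$, every gradient path $\rho$ and every $0<\eps\le1$, there is a penalty $\psi$ that $\eps$-tracks $\rho([0,\infty))$ and satisfies
$$\Ht(\psi)\le C\eps^{-2},\qquad \Stp(\psi)\le C\eps^{-3},\qquad \Cond(\psi)\le C\eps^{-4}.$$
Moreover, for every $\lambda>0$ the minimizer of $f+\lambda\psi$ is within $\eps$ of $\rho([0,\infty))$.
\end{theorem}

\begin{proof}
It suffices to obtain accuracy $O(\eps)$, since we may then replace $\eps$ by a small constant multiple of it.

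\textbf{Step 1. The displaced path.} Take $y$ and $q$ from Lemma \ref{repar}. Since $y(4)=b$, they extend continuously by $y=b$ and $q=0$ for $\sigma\ge4$. Put
$$\theta(\sigma)=\frac{\sigma}{1+\sigma},\qquad S=\eps^2+\eps^{-2}(\Delta\theta)^2 .$$
We have $|\min(\sigma',4)-\min(\sigma,4)|\le25|\Delta\theta|$. So parts (ii) and (iii) of the lemma hold for all $\sigma,\sigma'\ge0$ with $C_1S$ in place of $CR$.

Define $K>0$ by $K^2/4=2C_1+1$, and set
$$u(\sigma)=y(\sigma)-K\eps(1-\theta(\sigma))e_0,\qquad p(\sigma)=-\eps^{-4}\sigma\nabla f(u(\sigma)),\qquad H(\sigma)=\int_0^\sigma\ip{p}{du}.$$
Because $Ae_0=e_0$ and $\sigma(1-\theta)=\theta$,
\begin{equation}\label{p}
p=q+K\eps^{-3}\theta e_0,\qquad du=dy+K\eps e_0\,d\theta .
\end{equation}

\textbf{Step 2. The interpolation inequality.} Let $D=\Delta H-\ip{p(\sigma)}{\Delta u}$. By \eqref{p},
$$D=I+K\eps\int_\sigma^{\sigma'}\big(q_0-q_0(\sigma)\big)\,d\theta+K\eps^{-3}\int_\sigma^{\sigma'}\big(\theta-\theta(\sigma)\big)\,dy_0+\frac{K^2(\Delta\theta)^2}{2\eps^2}.$$
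The third term is nonnegative, since $\theta$ and $y_0$ are nondecreasing. By (ii), the second term has absolute value at most
$$\frac{K|\Delta\theta|}{\eps}\sqrt{C_1S}\le\frac{K^2(\Delta\theta)^2}{4\eps^2}+C_1S .$$
With (iii) and the choice of $K$, this gives
$$D\ge\tfrac1{12}\|\Delta y\|^2+S-(2C_1+1)\eps^2 .$$
On the other hand, $\|\Delta u\|^2\le2\|\Delta y\|^2+2K^2S$ and $\eps^4\|\Delta p\|^2\le2(C_1+K^2)S$. Hence, for an absolute constant $c\in(0,\frac12]$,
\begin{equation}\label{D}
D\ge c\big(\|\Delta u\|^2+\eps^4\|\Delta p\|^2\big)-(2C_1+1)\eps^2 .
\end{equation}

\textbf{Step 3. The size of the data.} By (i) we have $\|q\|\le4\eps^{-2}$, so $\|p\|\le(4+K)\eps^{-3}$. The function $H$ is nondecreasing, and
$$H(\infty)=\int\ip{q}{dy}+K\eps\int q_0\,d\theta+K\eps^{-3}\int\theta\,dy_0+\frac{K^2}{2\eps^2}.$$
The first two terms are at most $8\eps^{-2}$ and $4K\eps^{-1}$. Part (i) also gives $\sigma(b_0-y_0(\sigma))^2\le4\eps^4$. As $\theta\le\min(1,\sigma)$,
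$$\int\theta\,dy_0\le\int_0^\infty\min(1,4\eps^4s^{-2})\,ds=4\eps^2 .$$
Therefore $H(\infty)=O(\eps^{-2})$.

\textbf{Step 4. The penalty.} By \eqref{D}, Lemma \ref{interp} applies to the triples $(u(\sigma),p(\sigma)/c,H(\sigma)/c)$, $\sigma\ge0$, with
$$L=c^{-2}\eps^{-4},\qquad \delta=(2C_1+1)\eps^2/c .$$
The resulting penalty $\psi$ has the asserted steepness and condition number. The triple at $\sigma=0$ shows that $\psi\ge0$. Letting $\sigma\to\infty$ gives $\psi(b)\le H(\infty)/c+\delta$, which bounds the height.

Given $\lambda>0$, put $\sigma=c\eps^4/\lambda$ and $u=u(\sigma)$. Then $p(\sigma)/c=-\nabla f(u)/\lambda$. The convexity of $f$ and Lemma \ref{interp} yield
$$(f+\lambda\psi)(x)\ge(f+\lambda\psi)(u)+\lambda\big(\tfrac12\|x-u\|^2-\delta\big)\qquad\text{for all }x .$$
So the minimizer of $f+\lambda\psi$ is within $\sqrt{2\delta}+K\eps=O(\eps)$ of $y(\sigma)$. The set $\{y(\sigma):\sigma>0\}$ has the same closure as $\rho([0,\infty))$, and both approximation statements follow.
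\end{proof}

Solving the bounds of Theorems \ref{lower} and \ref{upper} for $\eps$ gives the approximation rate.

\begin{corollary}
Let $E(\kappa)$ be the infimum of the numbers $\eps$ such that every gradient path of every loss \eqref{ls} with $\|A\|=\|b\|=1$ is $\eps$-tracked by some penalty of condition number at most $\kappa$. Then $E(\kappa)=\kappa^{-1/4+o(1)}$ as $\kappa\to\infty$.
\end{corollary}

\section{The Exponential Cost for General Convex Losses}

For a differentiable loss and a path $\rho$ along which it strictly decreases, the condition of \cite[Theorem 5.1]{QQ} has two parts. First, $\ip{\nabla f(\rho(t))}{\rho(s)-\rho(t)}>0$ for $s<t$. Second, the intersection of the half-spaces $\{x:\ip{\nabla f(\rho(t))}{x-\rho(t)}\ge0\}$ has nonempty interior. We now show that this condition implies no polynomial bound, even for gradient flow and even when it holds with a fixed margin.

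\begin{definition}
An \textbf{acute arc} is a gradient flow trajectory of a $C^1$ convex loss on a compact time interval, such that it starts at the origin, stays in the unit ball, and has nonzero velocities making pairwise angles of at most $\pi/3$.
\end{definition}

Parametrize an acute arc by arc length, with unit tangent $\nu$. Then
\begin{equation}\label{acute}
\tfrac12(s'-s)\le\ip{\nu(t)}{\rho(s')-\rho(s)}\le s'-s\qquad\text{for all $t$ and all }s\le s'.
\end{equation}
This gives the first part of the condition. The second holds because every half-space contains the ball of radius $\frac12$ about $-\nu(0)$.

\begin{theorem}
For all sufficiently small $\eps>0$ the following hold.

(i) There is an acute arc of a $C^\infty$ convex loss on $\mathbb R^2$ that attains its minimum, such that every penalty that $\eps$-tracks the arc has $\Stp(\psi)\ge e^{c/\eps}$ and $\Cond(\psi)\ge e^{c/\eps}$.

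(ii) Every acute arc, in any dimension, is $\eps$-tracked by a penalty with $\Stp(\psi)\le e^{C/\eps}$ and $\Cond(\psi)\le e^{C/\eps}$.
\end{theorem}

\begin{proof}
(i) Put $M=\lfloor1/(200\eps)\rfloor$ and $N=M-2$. Let $\nu^j=(\sqrt3/2,(-1)^j/2)$, so that $\ip{\nu^j}{\nu^{j+1}}=\frac12$. Consider the zigzag with vertices $P^0=0$ and $P^{j+1}=P^j+\nu^j$ for $0\le j\le N$. Define
$$l_j(x)=4^{-j}\big(\tfrac43-\ip{\nu^j}{x-P^j}\big),\qquad F=\max(0,l_0,\dots,l_N).$$
The function
$$4^j(l_{j+1}-l_j)(x)=\ip{\nu^j-\tfrac14\nu^{j+1}}{x-P^{j+1}}$$
is $1$-Lipschitz, vanishes at $P^{j+1}$, and increases at rate at least $\frac14$ along the whole zigzag. Hence $F=l_j$ on the edge from $P^j$ to $P^{j+1}$, and also on the ball of radius $\frac1{40}$ about $a^j=P^j+\frac1{10}\nu^j$. Traversing the $j$th edge at speed $4^{-j}$ therefore gives a curve $\zeta$, on a finite interval $[0,T]$, with $-\zeta'\in\partial F(\zeta)$ almost everywhere.

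Let $F_\delta$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\delta\le\frac1{100}$. It is convex and smooth, and $|F_\delta-F|\le\delta$. It attains its minimum value zero far along the positive horizontal axis. Its negative gradient lies in the cone generated by $\nu^0$ and $\nu^1$, and equals $4^{-j}\nu^j$ within distance $\frac1{100}$ of $a^j$.

Let $\zeta_\delta$ be the gradient flow of $F_\delta$ from the origin. The subgradient inequalities give
$$\frac{d}{dt}\,\tfrac12\|\zeta_\delta-\zeta\|^2\le F_\delta(\zeta)-F_\delta(\zeta_\delta)+F(\zeta_\delta)-F(\zeta)\le2\delta .$$
Fix $\delta$ so small that $\|\zeta_\delta-\zeta\|\le\frac1{200}$ on $[0,T]$. Then $\zeta_\delta$ is not constant, so by uniqueness of solutions its velocity never vanishes. Thus $t\mapsto\zeta_\delta(M^2t)/M$, $0\le t\le T/M^2$, is an acute arc of $f(x)=F_\delta(Mx)$.

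Suppose that $\psi$ $\eps$-tracks this arc. Then there are solutions $u^j$ of \eqref{pen} with $\|Mu^j-a^j\|\le\frac1{100}$. By \eqref{opt}, $\mu_j\nu^j\in\partial\psi(u^j)$ for some $\mu_j>0$. The vector $M(u^{j+1}-u^j)$ is within $0.02$ of $0.9\nu^j+0.1\nu^{j+1}$, whose inner products with $\nu^j$ and $\nu^{j+1}$ are $0.95$ and $0.55$. So \eqref{mono} gives
$$0.57\mu_{j+1}-0.93\mu_j\ge0.93^2/M,\qquad\text{whence}\qquad\mu_{j+1}\ge\tfrac32(\mu_j+1/M).$$
Therefore $\Stp(\psi)\ge\mu_N\ge(3/2)^N/M$. Also $\Cond(\psi)\ge(\mu_N-\mu_{N-1})/\|u^N-u^{N-1}\|\ge\mu_N/6$.

(ii) By \eqref{acute}, the arc has length at most $2$. Let $u^0,\dots,u^N$ be its points at arc lengths $0,\eps,2\eps,\dots$, so that $N\le2/\eps$, and let $\nu^j$ be the unit tangent at $u^j$. Put
$$p^j=48\cdot16^j\nu^j/\eps,\qquad h_0=0,\qquad h_{k+1}=h_k+192\cdot16^k .$$
By \eqref{acute}, the quantity $h_i-h_j-\ip{p^j}{u^i-u^j}$ is at least
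$$\sum_{k=j}^{i-1}(192\cdot16^k-48\cdot16^j)\ge9\cdot16^i\quad(i>j),\qquad
\sum_{k=i}^{j-1}(24\cdot16^j-192\cdot16^k)\ge12\cdot16^j\quad(i<j).$$
With $L=(48/\eps)^216^N$, both $\|u^i-u^j\|^2$ and $\|p^i-p^j\|^2/L$ are at most $4\cdot16^{\max(i,j)}$. Lemma \ref{interp} with $\delta=0$ gives a penalty with the asserted bounds and with $\nabla\psi(u^j)=p^j$. By \eqref{opt}, each $u^j$ solves \eqref{pen} for some $\lambda>0$. Every point of the arc is within $\eps$ of some $u^j$.
\end{proof}

\section{Conclusion}

For least squares, the approximation theorem of \cite{QQ} holds with a penalty of height, steepness and condition number of orders $\eps^{-2}$, $\eps^{-3}$ and $\eps^{-4}$, and none of these exponents can be lowered. For general convex losses the geometric condition is compatible with an exponential cost, already in the plane. As in \cite{QQ}, our penalties depend on the loss and the path, and the lower bounds allow the same dependence. We have not determined the factor $\exp\big(O((\log\log(1/\eps))^2)\big)$ between Theorems \ref{lower} and \ref{upper}, nor the optimal exponents for least squares in a fixed dimension.

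\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Lemma \ref{corner}]
The function $se^{-\ell s}$ decreases for $s\ge1$. Hence, for $i<k$,
\begin{equation}\label{old}
\alpha_ie^{-\alpha_i\tau_k}\le\eps\alpha_{k-1}\le\alpha_{k-1}/\gamma_{k-1}^2\le\alpha_k .
\end{equation}
For $i\ge k$ we have $\alpha_i\le\alpha_k$. So \eqref{basic} gives $\|g(\tau_k)\|\le\alpha_k$. Since $0\le Ad^k\le g(\tau_k)$ coordinatewise, also $\|Ad^k\|\le\alpha_k$.

Next, $\alpha_k\tau_k\le2/\ell^3\le0.1$. So \eqref{basic} gives $r_k(\tau_k)\ge0.9\beta$, and it also gives $r_k(\tau_{k+1})\le\eps\beta$. The $k$th coordinate of $d^k$ is thus at least $0.8\beta$. All coordinates of $g$ and $d^k$ are nonnegative, so $\ip{g(\tau_k)}{d^k}\ge0.72\alpha_k\beta^2$.

Finally,
$$\ip{g(\tau_{k+1})}{d^k}\le\sum_i\alpha_ir_i(\tau_{k+1})\rho_i(\tau_{k+1}).$$
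A term with $i\le k$ is at most $\beta^2\alpha_k/\gamma_k^2$, by \eqref{old}. A term with $i>k$ is at most $\beta^2\alpha_i^2\tau_{k+1}\le2\ell\beta^2\alpha_k/\gamma_k^2$, by \eqref{basic}. There are $\beta^{-2}$ terms.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{interp}]
For each triple put $w=p-u$ and $k=h-\frac12\|u\|^2$. Since $L\ge2$ and $\|w'-w\|^2\le2\|p'-p\|^2+2\|u'-u\|^2$, the hypothesis implies
\begin{equation}\label{shift}
k'-k-\ip{w}{u'-u}\ge\frac{\|w'-w\|^2}{2L}-\delta .
\end{equation}
Define
$$\chi(z)=\sup_{\mathcal D}\Big(k+\ip{w}{z-u}+\frac{\|w\|^2}{2L}\Big),\qquad \varphi(x)=\min_z\Big(\chi(z)+\frac L2\|x-z\|^2\Big).$$
The function $\chi$ is finite, convex and Lipschitz with constant $\sup_{\mathcal D}\|w\|$. Its Moreau envelope $\varphi$ has the same properties, and $\nabla\varphi$ is $L$-Lipschitz \cite{BC}.

Keeping a single term of the supremum gives $\varphi(x)\ge k+\ip{w}{x-u}$. Taking $x=u'$ and $z=u'-w'/L$, and using \eqref{shift}, gives
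$$\varphi(u')\le\sup_{\mathcal D}\Big(k+\ip{w}{u'-u}+\frac{\|w'-w\|^2}{2L}\Big)\le k'+\delta .$$
Thus $\psi=\varphi+\frac12\|\cdot\|^2$ has all the stated properties.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{repar}]
Let $G(t)=\ip{g(t)}{v(t)}$. This is minus the right derivative of $f\circ\rho$. It is nonincreasing, so $f\circ\rho$ is convex. We denote its left limit by $G(t-)$. We need three estimates:
\begin{gather}
\|g(t)\|^2\le G(t)\le\|v(t)\|^2\le\min(1,t^{-2}),\label{G1}\\
\|g(t)-g(s)\|^2\le\ip{g(t)-g(s)}{v(t)}\le G(t)-G(s-)\qquad(t<s),\label{G2}\\
\int_t^\infty\|v(\tau)\|_A^2\,d\tau\le\int_t^\infty\ip{Av(\tau)}{v(t)}\,d\tau=G(t).\label{G3}
\end{gather}
Each follows coordinate by coordinate from \eqref{basic} and the monotonicity of $g_i$ and $v_i$. Throughout we write $m=\eps^{-4}\sigma$ and $m'=\eps^{-4}\sigma'$.

\textbf{Step 1. The construction on $[0,2]$.} For $\sigma\in[0,1]$ let $t(\sigma)$ minimize
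$$mf(\rho(t))+t-\log(1+t)\qquad\text{over }t\ge0 .$$
This function is strictly convex and coercive, and $f\circ\rho$ is nonincreasing. So $t(\sigma)$ is continuous and nondecreasing, with $t(0)=0$. Put $T=t(1)$, and let $t(\sigma)=T$ for $\sigma\in[1,2]$. Define $y(\sigma)=\rho(t(\sigma))$ on $[0,2]$.

With $a(t)=t/(1+t)$ and $t=t(\sigma)$, the optimality conditions give
\begin{equation}\label{foc}
mG(t)\le a(t)\quad(\sigma\le1),\qquad\quad a(t)\le mG(t-)\quad(\sigma\le2,\ t>0).
\end{equation}
The second inequality extends from $\sigma=1$ to $\sigma\in[1,2]$ because only $m$ changes there. The first shows that $G(T)\le\eps^4$.

\textbf{Step 2. The construction on $[2,4]$.} We use \eqref{G3} and the Cauchy--Schwarz inequality. The integral of $\|v\|_A$ over $[T,T+\eps^{-2}]$ is at most $\eps$. By \eqref{G1}, its integral over any interval $[s,2s]$ is at most $s^{-1/2}$. Summing over $s=2^j\eps^{-2}$, $j\ge0$, we get
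$$\int_T^\infty\|v\|_A\le5\eps .$$
For $t\in[T,\infty]$, with $\rho(\infty)=b$, set $y(\sigma)=\rho(t)$ at
$$\sigma=2+\frac1{5\eps}\int_T^t\|v\|_A+\|\rho(t)\|^2-\|\rho(T)\|^2\in[2,4],$$
and set $y=b$ on the rest of $[2,4]$. If $0\le x\le x'$ coordinatewise, then $\|x'-x\|^2\le\|x'\|^2-\|x\|^2$. Hence $y$ is well defined and continuous, and
\begin{equation}\label{late}
\|\Delta y\|^2\le|\sigma'-\sigma|,\qquad\|\Delta y\|_A\le5\eps|\sigma'-\sigma|\qquad(\sigma,\sigma'\in[1,4]).
\end{equation}

\textbf{Step 3. Part (i) and distant parameters.} Whenever the time $t$ corresponds to $\sigma$, we have $mG(t)\le4$. This follows from \eqref{foc} for $\sigma\le1$, and from $G(T)\le\eps^4$ for $\sigma\ge1$. Thus $\|q\|^2\le m^2G(t)\le4m$. Changing the variable of integration to time gives
$$\int_0^4\ip{q}{dy}\le\int_0^\infty\min(4,4\eps^{-4}\tau^{-2})\,d\tau=8\eps^{-2}.$$
This proves (i).

It follows that $\|\Delta q\|\le8\eps^{-2}$ and $I\ge-12\eps^{-2}$ for all $\sigma,\sigma'$, since $\|\Delta y\|\le1$. If $|\sigma'-\sigma|\ge1$, then $R\ge\eps^{-2}$, and (ii) and (iii) follow. Otherwise both parameters lie in $[1,4]$, or both lie in $[0,2]$. In these cases we use $2|\sigma'-\sigma|\le R$.

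\textbf{Step 4. Both parameters in $[1,4]$.} Here $\|A(b-y)\|\le\eps^2$, by \eqref{G1}. With \eqref{late} and $\|A\Delta y\|\le\|\Delta y\|_A$, we get
$$\|\Delta q\|\le|m'-m|\eps^2+m\|\Delta y\|_A\le21\eps^{-3}|\sigma'-\sigma|,$$
which gives (ii). Moreover,
$$I=\eps^{-4}\int_\sigma^{\sigma'}(\xi-\sigma)\ip{A(b-y(\xi))}{dy(\xi)}-\frac m2\|\Delta y\|_A^2\ge-50\eps^{-2}(\sigma'-\sigma)^2,$$
because the oriented integral is nonnegative. Since $\|\Delta y\|^2\le R$ by \eqref{late}, this gives (iii).

\textbf{Step 5. Both parameters in $[0,2]$.} Write $t=t(\sigma)$ and $s=t(\sigma')$. For (ii) we may assume that $\sigma<\sigma'$. Then
$$\|\Delta q\|\le(m'-m)\|g(s)\|+m\|g(t)-g(s)\|.$$
The square of the first term is at most $(m'-m)m'G(s)\le2(m'-m)$. The second term vanishes if $t=s$. If $t<s$, then $\sigma<1$, and \eqref{foc} gives $mG(t)\le a(t)\le a(s)\le m'G(s-)$. By \eqref{G2},
$$m^2\|g(t)-g(s)\|^2\le m^2G(t)\Big(1-\frac m{m'}\Big)\le m'-m .$$
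Hence $\eps^4\|\Delta q\|^2\le6|\sigma'-\sigma|\le3R$.

For (iii), let $\sigma,\sigma'$ be in either order. At each continuity point $\tau=t(\xi)\in(0,T)$ of $G$, the inequalities \eqref{foc} give $\ip{q(\xi)}{v(\tau)}=a(\tau)$. Therefore
$$I=\int_t^s\big(a(\tau)-m\ip{g(t)}{v(\tau)}\big)\,d\tau .$$
If $t<\tau<s$, then $\sigma<1$ and $m\ip{g(t)}{v(\tau)}\le mG(t)\le a(t)$. If $s<\tau<t$, then $m\ip{g(t)}{v(\tau)}\ge mG(t-)\ge a(t)$. In both cases, with $z=\log\frac{1+s}{1+t}$,
$$I\ge\int_t^s\big(a(\tau)-a(t)\big)\,d\tau=e^z-1-z\ge\tfrac13\min(z^2,1).$$
By \eqref{G1} we have $\|v(\tau)\|\le2/(1+\tau)$, so $\|\Delta y\|\le\min(2|z|,1)$. Hence $I\ge\frac1{12}\|\Delta y\|^2$, which proves (iii).
\end{proof}

\end{document}
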